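# ROBUST DESIGNS FOR NEARLY LINEAR REGRESSION WITH UNRESTRICTED ESTIMATORS AND SEQUENTIAL SAMPLING

Claude

*Autonomous unpublished manuscript*

**Summary.** Li and Notz proved that, under a uniformly bounded contamination of a linear response, the classical designs on cubes and simplices are minimax when used with least squares. Their competitors were linear estimators on designs fixed in advance. We admit all estimators and all sequential, randomized designs. Their reduction to extreme points and their optimality theorems remain true, for wider classes of losses, and we give a necessary and sufficient condition for such optimality on any design space. On every design space and for every quadratic loss, least squares on a suitable fixed design is shown to be minimax within the factor $(\sqrt{2\log(1+N)}+6)^2$, where $N=nc^2/\sigma^2$ and $c$ bounds the contamination. This factor is asymptotically exact, including the constant 2.

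**Key Words:** Optimum designs, bounded contamination, nonlinear estimators, sequential designs, minimax risk, extreme points.

**AMS Subject Classifications:** Primary 62K05, 62C20; Secondary 62J05, 62L05.

## 1. Introduction.

Suppose $n$ observations are to be taken from the model
$$y(x_i)=f(x_i)'\beta+g(x_i)+e_i .$$
The points $x_i$ lie in a compact set $X$, the regressors $f$ are known, and the errors have variance $\sigma^2$. The contamination $g$ is unknown but satisfies $|g|\le c$. We wish to choose the points and an estimator of $\beta$ so that the largest mean square error is as small as possible. Problems of this kind go back to Box and Draper (1959), Huber (1975), and Marcus and Sacks (1976).

Li and Notz (1980) treated first order models with linear estimators. They showed that designs on the extreme points of $X$ suffice. They deduced that least squares on the uniform design over the vertices is minimax for cubes and, with equal weights in the loss, for simplices. Pesotchinsky (1982) studied related criteria for least squares, and Tang (1993) studied designs for a linear functional.

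Whether linearity costs anything is a separate question. For one linear functional and a given design it costs at most a small constant factor (Donoho, 1994). For vector parameters the closest work is that of Juditsky and Nemirovski (2018). For a given observation scheme and a parameter set defined by $K$ quadratic constraints, they bound the ratio of linear to unrestricted minimax mean square error by $6\log K$ plus a term depending on the problem. In our setting $K$ corresponds to the number of support points, which is unbounded when the design is free.

Du et al. (2020) and Lattimore, Szepesvári and Weisz (2020) do allow sequential sampling. They construct regressors for which every method with a moderate sample size amplifies $c$ by a large factor in uniform prediction. Filmus, Moran and Nesterova (2026) find the limiting error of estimation on the ball, without random errors, as the number of observations tends to infinity.

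Let $R_L$ be the minimax risk of Li and Notz, and let $R$ be the minimax risk under normal errors when neither the estimator nor the sampling rule is restricted. Section 2 extends the extreme point theorem to the larger class and determines when a linear procedure is minimax in it. Sections 3 and 4 prove $R=R_L$ on simplices for general quadratic losses and on cubes for arbitrary weights. Section 5 gives a loss for which $R=R_L$ on an arbitrary design space. It also proves that, for all $X$, $f$ and quadratic losses,
$$R\le R_L\le\big(\sqrt{2\log(1+N)}+6\big)^2R,\qquad N=nc^2/\sigma^2. \tag{1.1}$$
Neither the dimension nor the number of support points appears in (1.1). Section 6 shows that the supremum of $R_L/R$ over all problems is asymptotic to $2\log N$.

## 2. General results.

Primes denote transposes, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the usual order on symmetric matrices. Let $X\subset\mathbb R^k$ be compact, and let $f:X\to\mathbb R^p$ be continuous with values spanning $\mathbb R^p$. The mean response is $\mu=f'\beta+g$, where $\beta\in\mathbb R^p$ and $g$ belongs to the class $G$ of Borel functions bounded by $c>0$. The loss of an estimate $\hat\tau$ is $|\hat\tau-T\beta|^2$, for a given matrix $T\ne0$. Put $\rho=\sigma^2/n$, so that $N=c^2/\rho$.

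Like Li and Notz, we allow fractional weights. A *procedure* takes a bounded number of observations. At step $t$ it selects a point $x_t$ from a countable set $X_0\subset X$ of its own choosing, fixed beforehand. It also selects a weight $w_t>0$, subject to $\sum w_t\le1$. It then observes
$$Y_t=\mu(x_t)+(\rho/w_t)^{1/2}Z_t ,$$
where the $Z_t$ are independent standard normal variables. The selections, the stopping rule and the estimate may depend measurably on the past and on an independent random seed. Exact plans with $n$ runs have $w_t=1/n$. We define $R$ as the infimum over procedures of the maximum risk over $(\beta,g)$.

Li and Notz also require $g$ to be orthogonal to the linear functions under Lebesgue measure. Replacing $g$ by $g1_{X_0}$ achieves this without changing the law of the data, so their requirement changes no maximum risk.

Let $D$ be the set of finitely supported probability measures on $X$. The fixed design $\xi\in D$ takes one observation $Y(x)$ of weight $\xi(x)$ at each support point. Put $M(\xi)=\int ff'\,d\xi$, and let $D_+$ consist of the designs with $M(\xi)$ nonsingular.

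A *linear procedure* is a fixed design with an estimator $\sum_xu(x)Y(x)$. Its maximum risk is finite only if $\sum u(x)f(x)'=T$. It then equals $\rho V+c^2b^2$, where
$$V=\sum_x\frac{|u(x)|^2}{\xi(x)},\qquad b=\max_{|v|=1}\sum_x|v'u(x)|. \tag{2.1}$$
The infimum of these risks is $R_L$. For least squares on $\xi\in D_+$, put $S(\xi)=TM(\xi)^{-1}T'$. Direct computation and the Cauchy–Schwarz inequality give
$$V=\operatorname{tr}S(\xi),\qquad b^2\le\lambda_{\max}S(\xi). \tag{2.2}$$

Our first theorem applies the mass splitting of Li and Notz to the observations themselves.

**THEOREM 2.1.** Let $f$ be affine. For every procedure there is a second procedure, using only extreme points of the convex hull of $X$, with the following property. For each $g\in G$ there is $\tilde g\in G$ such that, for all $\beta$, the output of the second under $(\beta,g)$ has the same law as the output of the first under $(\beta,\tilde g)$. If the first design is fixed, so is the second.

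Thus extreme points suffice for every loss depending on $\beta$ and the output.

*Proof.* Write each $x\in X_0$ as a convex combination $\sum\alpha_jz_j$ of at most $k+1$ extreme points, with $\alpha_j>0$. Put $\tilde g(x)=\sum\alpha_jg(z_j)$, and put $\tilde g=0$ off $X_0$. When the first procedure asks for $(x,w)$, observe $Y_j$ at $z_j$ with weight $\alpha_jw$ and give it $\sum\alpha_jY_j$. Conditionally on the past, this is normal with mean $f(x)'\beta+\tilde g(x)$ and variance $\sum\alpha_j^2\rho/(\alpha_jw)=\rho/w$. The weight spent is $w$. ∎

Two constants govern the exact results. The first is the classical optimum
$$A=\inf_{\xi\in D_+}\operatorname{tr}S(\xi).$$
For the second, let $K\subset X$ be compact with $f(K)$ spanning $\mathbb R^p$, and put $\|h\|_K=\max_{x\in K}|f(x)'h|$. Define
$$J(K)^2=\sup E|T(B-EB)|^2,$$
over random vectors $B$ whose support has $\|\cdot\|_K$-diameter at most 2. Write $J=J(X)$. Taking $B=\pm h$ with equal probabilities shows that
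$$J\ge|Th|\quad\text{whenever }\|h\|_X\le1. \tag{2.3}$$
The largest variance of a law on a compact Euclidean set is the squared radius of the smallest ball containing the set. Thus $J$ is the radius of information of optimal recovery theory.

**THEOREM 2.2.** We have
$$R\ge\rho A+c^2J^2.$$
On a fixed design $\xi\in D_+$, every estimator has maximum risk at least $\rho\operatorname{tr}S(\xi)+c^2J(\operatorname{supp}\xi)^2$.

*Proof.* We combine two known devices. One is a normal prior under sequential sampling (see Kadane, Wasilkowski and Woźniakowski, 1988). The other is the midrange response, used on the ball by Filmus et al. (2026).

Take $B$ as in the definition of $J$. Let $m(x)$ be the midpoint of the range of $f(x)'B$ over the support of $B$. Fix $\xi_0\in D_+$ and $\varepsilon>0$. Independently of $B$, let $\gamma$ be centered normal with covariance $\rho(\varepsilon M(\xi_0))^{-1}$. Use the prior
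$$\beta=\gamma+cB,\qquad g=c(m-f'B).$$
Then $g\in G$ and $\mu=f'\gamma+cm$, so $B$ is independent of the pair formed by $\gamma$ and the data.

The sampling rule contributes no factor involving $\gamma$ to the likelihood. The posterior of $\gamma$ is therefore normal with covariance
$$\rho\Big(\varepsilon M(\xi_0)+\sum_t w_tf(x_t)f(x_t)'\Big)^{-1}.$$
The matrix in parentheses is at most $(1+\varepsilon)M(\xi_1)$ for some $\xi_1\in D_+$ depending on the data. Hence the Bayes risk is at least
$$\rho A/(1+\varepsilon)+c^2E|T(B-EB)|^2 .$$
Let $\varepsilon\to0$ and take the supremum over $B$. For a fixed design, apply the same argument on its support, where the sum in parentheses is $M(\xi)$. ∎

In particular, a linear procedure with $V\le A$ and $b\le J$ is minimax among all procedures. The next theorem supplies converses.

**THEOREM 2.3.**

(i) A linear procedure is minimax among all procedures for every $(c,\rho)$ if and only if $V=A$ and $b=J$.

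(ii) Fix $\xi\in D_+$ and one pair $(c,\rho)$. A linear estimator is minimax among all estimators on $\xi$ if and only if it is least squares and $b=J(\operatorname{supp}\xi)$. It is then minimax on $\xi$ for every $(c,\rho)$.

*Proof.* Sufficiency in both parts follows from Theorem 2.2.

(i) Letting $c\to0$ and $\rho\to0$ separately in Theorem 2.2 gives $V\ge A$ and $b\ge J$. Comparison with least squares procedures as $c\to0$ gives $V\le A$. It remains to show that $\limsup_{\rho\to0}R\le J^2$ when $c=1$.

Given $\varepsilon>0$, choose a finite $K\subset X$ with $\|\cdot\|_X\le(1+\varepsilon)\|\cdot\|_K$. Use the uniform design on $K$, call the errors $e(x)$, and put
$$C=\{a:\ \max_{x\in K}|Y(x)-f(x)'a|\le1+\varepsilon\}.$$
Estimate $T\beta$ by the center of the smallest ball containing $TC$, or by least squares if $C$ is empty.

If $\max|e(x)|\le\varepsilon$, then $\beta\in C$. Since $C$ has $\|\cdot\|_X$-diameter at most $2(1+\varepsilon)^2$, the error is then at most $(1+\varepsilon)^2J$. In every case the error is at most a constant times $1+\max|e(x)|$, because the center lies in the convex set $TC$. Let $\rho\to0$ and then $\varepsilon\to0$.

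(ii) Put $K=\operatorname{supp}\xi$. For $y\in\mathbb R^K$, let $\hat\beta(y)$ be the least squares coefficient vector and $r(y)$ the residual vector. A linear estimator of finite maximum risk has the form $T\hat\beta(Y)-\delta_0(r(Y))$, with $\delta_0$ linear. Since $\hat\beta(Y)$ and $r(Y)$ are independent, for any measurable $\delta$ the risk of $T\hat\beta(Y)-\delta(r(Y))$ is
$$\rho\operatorname{tr}S(\xi)+E|\delta(r(Y))-T\hat\beta(g)|^2 .$$
If the linear estimator is minimax, then $\delta_0$ is minimax for estimating $T\hat\beta(g)$ from $r(Y)$. Here $g\in[-c,c]^K$, and $r(Y)$ is $r(g)$ plus normal noise that is nondegenerate on the residual space.

This compact problem has a least favorable prior, for which $\delta_0$ is Bayes and its Bayes risk equals its maximum risk (Wald, 1950). The posterior mean is bounded, so the linear map $\delta_0$ vanishes. Hence the estimator is least squares, and under this prior
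$$E|T\hat\beta(g)|^2=c^2b^2,\qquad E[T\hat\beta(g)\mid r(Y)]=0 .$$
Convolution with a normal law is injective on finite signed measures, so also $E[T\hat\beta(g)\mid r(g)]=0$. Two contaminations with the same residual have coefficient vectors within $2c$ of each other in $\|\cdot\|_K$. Conditioning on $r(g)$ now gives $b\le J(K)$. Theorem 2.2 gives the reverse inequality. ∎

## 3. Results for simplices.

Let $X=\{x\in\mathbb R^k:x_i\ge0,\ \sum x_i=1\}$ and $f(x)=x$. Let $T$ be any matrix with nonzero columns $t_1,\dots,t_k$. Li and Notz considered $T=I$.

By Jensen's inequality, $M(\xi)\preceq\operatorname{diag}(\bar x)$, where $\bar x=\int x\,d\xi$. Therefore
$$\operatorname{tr}S(\xi)\ge\sum_i|t_i|^2/\bar x_i\ge\Big(\sum_i|t_i|\Big)^2 .$$
Equality holds when the $i$-th vertex has mass proportional to $|t_i|$. Least squares on that design multiplies the observation at the $i$-th vertex by $t_i$, so $b=\max_{s\in\{\pm1\}^k}|Ts|$. Each sign vector has $\|s\|_X=1$, and (2.3) gives $b\le J$. Theorem 2.2 now yields the following.

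**THEOREM 3.1.** On the simplex, least squares with vertex masses proportional to $|t_i|$ is minimax among all procedures, and
$$R=R_L=\rho\Big(\sum_i|t_i|\Big)^2+c^2\max_{s\in\{\pm1\}^k}|Ts|^2 .$$

## 4. Results for cubes.

Let $X=[-1,1]^k$, and let the components of $f$ be any $p$ distinct monomials of the form $\prod_{i\in I}x_i$. This includes the first order model and models with interactions. Let $T=\operatorname{diag}(\theta_j)$ with $\theta_j\ge0$.

For $M=M(\xi)$ nonsingular we have $(M^{-1})_{jj}\ge1/M_{jj}\ge1$. If $(M^{-1})_{jj}=1$ for all $j$, then $\operatorname{tr}(M+M^{-1})\le2p$, which forces $M=I$. The uniform design on the vertices has $M=I$. Thus $A=\sum\theta_j^2$, and when all $\theta_j>0$ this value is attained only at $M=I$.

If $M=I$, then (2.2), and (2.3) applied to coordinate vectors, give $b\le\max\theta_j\le J$. If $T$ is invertible, every estimator on a singular design has infinite maximum risk. Both parts of Theorem 2.2 therefore apply.

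**THEOREM 4.1.** On the cube, least squares on any design with $M(\xi)=I$ is minimax among all procedures, and
$$R=R_L=\rho\sum_j\theta_j^2+c^2\max_j\theta_j^2 .$$
If all $\theta_j>0$, no other fixed design is minimax, whatever estimator is used.

For the first order model with $k\ge2$, the exact designs with $M=I$ are the two-level orthogonal arrays of strength two. Li and Notz obtained, among linear procedures, the full factorial and, for special weights, the Hadamard designs with $k+1$ runs.

## 5. Results for arbitrary design spaces.

With equal weights, the losses on the cube and simplex have $T'T$ proportional to the D-optimal information matrix. That property suffices on any design space.

**THEOREM 5.1.** Suppose $f'h\equiv1$ for some $h$. Let $\xi^*$ maximize $\det M(\xi)$, and let $T'T=M(\xi^*)$. Then least squares on $\xi^*$ is minimax among all procedures, and $R=\rho p+c^2$.

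*Proof.* The inequality of arithmetic and geometric means gives
$$\operatorname{tr}S(\xi)\ge p\,\big(\det M(\xi^*)/\det M(\xi)\big)^{1/p}\ge p.$$
The matrix $S(\xi^*)$ is an orthogonal projection of rank $p$. Hence $V=A=p$ and $b\le1=|Th|\le J$. ∎

From now on $f$ and $T$ are unrestricted. Define
$$\Lambda=\max\{\operatorname{tr}(T\Sigma T'):\ \Sigma\succeq0,\ f(x)'\Sigma f(x)\le1\text{ on }X\}. \tag{5.1}$$
The feasible set is compact because $f(X)$ spans $\mathbb R^p$. Two lemmas compare $R_L$ and $R$ with $\Lambda$. The first rests on the familiar duality for E-optimal designs.

**LEMMA 5.1.** The infimum over $D_+$ of the maximum risk of least squares is at most $(\sqrt{\rho A}+c\sqrt\Lambda)^2$.

*Proof.* The set $\{M(\eta)-P:\eta\in D,\ P\succeq0\}$ is closed and convex. If it omitted $T'T/\Lambda$, separation would give $\Sigma\succeq0$ with $\operatorname{tr}(T\Sigma T')>\Lambda\max_Xf'\Sigma f$, contradicting (5.1). So $T'T\preceq\Lambda M(\eta)$ for some $\eta\in D$.

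Let $\xi\in D_+$ and $0<t<1$. By (2.2), least squares on $t\xi+(1-t)\eta$ has maximum risk at most
$$\rho\operatorname{tr}S(\xi)/t+c^2\Lambda/(1-t).$$
Take the infimum over $\xi$ and $t$. ∎

The second lemma draws $\beta$ from a normal law built from (5.1). This idea appears in Nemirovski, Roos and Terlaky (1999) and in Juditsky and Nemirovski (2018), where the law is scaled to satisfy all the constraints with substantial probability. We allow the constraints to be violated, and show that a sequential experimenter is unlikely to detect the violations.

**LEMMA 5.2.** If $u=\sqrt{2\log(1+N)}+4$, then $R\ge c^2\Lambda/(u+1)^2$.

*Proof.* Let $\Sigma$ attain (5.1), and let $\beta\sim N(0,(c/u)^2\Sigma)$. Let $-g(x)$ be the point of $[-c,c]$ nearest to $f(x)'\beta$. Then $|\mu(x)|=(|f(x)'\beta|-c)_+$. For each $x$, with $Z$ standard normal,
$$E\mu(x)^2\le(c/u)^2E(|Z|-u)_+^2\le(c/u)^2e^{-u^2/2}.$$

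Fix a procedure, and let $W$ be its complete record, including the seed. Let $P$ be the joint law of $(\beta,W)$. Let $Q$ be the law under which $\beta$ has the same prior but $W$ is generated independently with mean response zero. Under $Q$ the points and weights are independent of $\beta$. The chain rule for relative entropy therefore gives
$$\mathrm{KL}(Q\|P)=\frac1{2\rho}E_Q\sum_tw_t\mu(x_t)^2\le\frac{Ne^{-u^2/2}}{2u^2}.$$
By Pinsker's inequality and $u\ge4$, the total variation distance $\delta$ between $P$ and $Q$ satisfies
$$\delta\le\frac{\sqrt N e^{-u^2/4}}{2u}\le\frac{e^{4-2u}}{2u}\le\frac1{9u^2}. \tag{5.2}$$

Put $U=T\beta$ and $v=E|U|^2=c^2\Lambda/u^2$. Since $U$ is centered normal, $E|U|^4\le3v^2$. Let $m=E_P[U\mid W]$, and let $e=m/|m|$, with $e=0$ where $m=0$. As $E_Q\,e'U=0$, Hölder's inequality gives
$$E_P|m|=\int e'U\,d(P-Q)\le(2\delta)^{3/4}(6v^2)^{1/4}.$$
Also $E_P|m|^4\le3v^2$. A second use of Hölder's inequality gives
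$$E_P|m|^2\le(E_P|m|)^{2/3}(E_P|m|^4)^{1/3}\le3\sqrt\delta\,v\le v/u .$$
The Bayes risk $v-E_P|m|^2$ is thus at least $c^2\Lambda(u-1)/u^3\ge c^2\Lambda/(u+1)^2$. ∎

Theorem 2.2 gives $\sqrt{\rho A}\le\sqrt R$, and Lemma 5.2 gives $c\sqrt\Lambda\le(u+1)\sqrt R$. Substituting in Lemma 5.1 proves the general bound.

**THEOREM 5.2.** For all $X$, $f$, $T$, $c$ and $\rho$,
$$R\le R_L\le\big(\sqrt{2\log(1+N)}+6\big)^2R .$$
The upper bound remains true if only least squares estimators are admitted in $R_L$.

**REMARK.** If $\Lambda\le\kappa J^2$, then Lemma 5.1, the Cauchy–Schwarz inequality and Theorem 2.2 give $R_L\le(1+\kappa)R$. This applies to the first order model on the cube with any $T$, with columns $t_j$. For $\Sigma\succeq0$ one has
$$\sum_{i,j}\Sigma_{ij}t_i't_j\le\frac\pi2\max_j|t_j|^2\max_{s\in\{\pm1\}^p}s'\Sigma s$$
(Nesterov, 1998). Every sign vector is $\pm f(x)$ for a vertex $x$, and $J\ge\max|t_j|$ by (2.3). Hence $R_L\le(1+\pi/2)R$ for every quadratic loss.

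## 6. Sharpness of the general bound.

We now add axial points to the cube, as in a central composite design. Let $X$ be the convex hull of $[-1,1]^k$ and the points $\pm Le_i$, where the $e_i$ are the coordinate vectors. The model is $\beta_0+x'\beta+g(x)$, and the loss is $|\hat\beta-\beta|^2$ for the slope vector $\beta$. By scaling we take $c=1$. Limits are taken as $k\to\infty$ with
$$L=o(\sqrt k),\qquad\log N=o(L),\qquad\ell:=\log(N/k^5)\to\infty. \tag{6.1}$$

**LEMMA 6.1.** $R_L\to1$.

*Proof.* Least squares on the full factorial has maximum risk at most $1+k/N$.

Conversely, a linear procedure of finite maximum risk has $\sum u(x)x'=I$. Taking traces,
$$k=\sum_xu(x)'x\le\sum_x|u(x)|_1+L\sum_x|u(x)| .$$
By (2.1) the first sum on the right is at most $kb$. For a standard normal vector $Z$, the second sum equals $\sqrt{\pi/2}\,E\sum|Z'u(x)|$, which is at most $b\sqrt{\pi k/2}$. Hence $b\ge(1+L\sqrt{\pi/(2k)})^{-1}\to1$. ∎

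To bound $R$ we use two published inequalities for $x$ uniform on $\{\pm1\}^k$.

(a) (Talagrand, 1988.) If $\phi$ is convex on $\mathbb R^k$ with Lipschitz constant $\lambda$, and $m$ is a median of $\phi(x)$, then $P(\phi(x)>m+s)\le4\exp(-s^2/(8\lambda^2))$ for $s>0$.

(b) (Kolmogorov; see Ledoux and Talagrand, 1991, Lemma 8.1.) For each $\varepsilon>0$ there are $C,\kappa>0$ such that
$$P(x'h>s)\ge\exp\big(-(1+\varepsilon)s^2/(2|h|^2)\big)$$
whenever $h\ne0$, $s\ge C|h|$ and $s|h|_\infty\le\kappa|h|^2$.

Fix $0<\varepsilon\le1/4$ and put
$$d=1+3\varepsilon,\qquad\alpha=\frac{e^{-\ell}}{k^2},\qquad v=\frac{(1+\varepsilon)(d+2\varepsilon)^2}{2\ell},\qquad\mathcal B=\frac\varepsilon k\mathbb Z^k\cap\Big[-\frac2L,\frac2L\Big]^k .$$
Let $\pi$ be the law of a random point $a\in\mathcal B$. We say that a sign vector $x$ *splits* $\pi$ if, for some $t$,
$$\pi(x'a>t+d)\ge\alpha\quad\text{and}\quad\pi(x'a<t-d)\ge\alpha .$$

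**LEMMA 6.2.** For all large $k$, every law $\pi$ on $\mathcal B$ that is split by no sign vector satisfies $E|a-Ea|^2\le v+32/L^2$.

*Proof.* Put $h=a-Ea$, so that $|h|_\infty\le4/L$. For a sign vector $x$, let $q(x)$ be the largest $s$ with $\pi(x'h\ge s)\ge\alpha$. Then $\pi(x'h>q(x))<\alpha$. Since $x$ does not split $\pi$, we have $q(x)+q(-x)\le2d$.

We replace $q$ by a convex function. With $\omega$ ranging over functions of $a$, define
$$H=\{E(\omega h):\ 0\le\omega\le1/(k\alpha),\ E\omega=1\},\qquad\phi(x)=\max_{z\in H}x'z .$$
The choice $\omega=1$ shows that $0\in H$, so $\phi\ge0$. For sign vectors, $x'h-q(x)\le8k/L$. Therefore, for large $k$,
$$\phi(x)\le q(x)+\frac{\alpha}{k\alpha}\cdot\frac{8k}L\le q(x)+\varepsilon,$$
and so
$$\phi(x)+\phi(-x)\le2(d+\varepsilon)\le4. \tag{6.2}$$

It follows that every $z\in H$ has $|z|_1\le4$. Since also $|z|_\infty\le4/L$, the Lipschitz constant of $\phi$ is at most $4/\sqrt L$. By (6.2) and symmetry, $\phi(x)$ has a median at most $d+\varepsilon$. Inequality (a) gives
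$$P(\phi(x)>d+2\varepsilon)\le4e^{-\varepsilon^2L/128}\le k\alpha$$
for large $k$, because $\log(1/(k\alpha))\le\log N=o(L)$.

If $\phi(x)\le d+2\varepsilon$, then $\pi(x'h>d+2\varepsilon)<k\alpha$. Otherwise the normalized indicator of that event would be an allowed $\omega$ giving a larger value of $\phi(x)$. Thus, for independent $x$ and $h$,
$$P(x'h>d+2\varepsilon)\le2k\alpha. \tag{6.3}$$

Now fix a value $h$ with $|h|^2\ge v$, and put $s=(d+2\varepsilon)|h|/\sqrt v\ge d+2\varepsilon$. Uniformly in such $h$,
$$s/|h|=\sqrt{2\ell/(1+\varepsilon)}\to\infty,\qquad s|h|_\infty/|h|^2=O(\ell/L)\to0 .$$
By (b), $x'h>d+2\varepsilon$ with probability at least $e^{-\ell}$. Comparison with (6.3) gives $\pi(|h|^2\ge v)\le2/k$. Since $|h|^2\le16k/L^2$ always, the lemma follows. ∎

Call $(a,y)$ a *compatible pair* if $a\in\mathcal B$, $y$ maps $\{\pm1\}^k$ into $\varepsilon\mathbb Z$, and $|y(x)-x'a|\le d$ for all $x$. The next lemma is a form of generalized binary search (see Nowak, 2011).

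**LEMMA 6.3.** For all large $k$ there is a randomized sequential rule that inspects at most $m=\lfloor N/\sqrt k\rfloor$ values of $y$ and returns $\hat a\in[-2/L,2/L]^k$ with
$$E|\hat a-a|^2\le v+49/L^2$$
for every compatible pair.

*Proof.* There are finitely many compatible pairs. By the minimax theorem it suffices to find, for each prior on them, a rule with Bayes risk at most $v+48/L^2$.

As long as some $x$ splits the posterior law of $a$, inspect $y(x)$. Stop when no such $x$ exists or after $m$ inspections, and return the posterior mean.

Consider one inspection, with $t$ as in the definition of splitting. The indicator of $y(x)>t$ is 1 when $x'a>t+d$ and is 0 when $x'a<t-d$. If its current probability of being 1 is $s$, its mutual information with $a$ is at least
$$\alpha\log\frac1s+\alpha\log\frac1{1-s}\ge\alpha .$$
Each inspection thus lowers the entropy of the posterior of $a$ by at least $\alpha$ in conditional expectation. The expected number of inspections is at most $\log|\mathcal B|/\alpha$.

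Since $\log|\mathcal B|=O(k\log k)$, the probability of reaching $m$ inspections is $O(k^{-3/2}\log k)$, which is eventually at most $1/k$. On that event the loss is at most $16k/L^2$. Otherwise Lemma 6.2 bounds the posterior variance. The Bayes risk is therefore at most $v+48/L^2$. ∎

We now build the procedure. A *reading* at $x$ is half the difference of two observations, at $x$ and $-x$, each of weight $2\log N/(\varepsilon^2N)$. It equals $x'\beta$, plus a fixed term bounded by 1, plus a normal error of variance $\varepsilon^2/(4\log N)$. That error exceeds $\varepsilon$ in absolute value with probability at most $N^{-2}$. By (6.1), the total weight of $k+m$ readings tends to zero, so they are allowed.

First take readings at the points $Le_i$ and divide by $L$ to obtain a pilot estimate $\tilde\beta$. Then run the rule of Lemma 6.3. When it first asks for $y(x)$, take a reading at $x$, subtract $x'\tilde\beta$, and round to $\varepsilon\mathbb Z$. Return $\hat\beta=\tilde\beta+\hat a$.

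Suppose the pilot errors are at most $\varepsilon$ in absolute value. Rounding the coordinates of $\beta-\tilde\beta$ toward zero gives $a\in\mathcal B$ with $|\beta-\tilde\beta-a|_\infty\le\varepsilon/k$. Imagine that a reading error has been drawn in advance for each sign vector. Let $y^*$ be the function obtained when the errors exceeding $\varepsilon$ in absolute value are replaced by zero. Then $(a,y^*)$ is compatible and independent of the seed of the rule. Lemma 6.3 therefore applies to the run on $y^*$.

With probability at least $1-(k+m)N^{-2}\ge1-1/N$, all errors actually encountered are at most $\varepsilon$ in absolute value. On that event the actual run coincides with the run on $y^*$. Always $|\hat\beta-\beta|\le|\tilde\beta-\beta|+2\sqrt k/L$, so $E|\hat\beta-\beta|^4=O(k^2)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(k/\sqrt N)$ to the risk. Uniformly in $(\beta_0,\beta,g)$,
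$$E|\hat\beta-\beta|^2\le\Big(\sqrt{v+49/L^2}+\varepsilon/\sqrt k\Big)^2+O(k/\sqrt N)=v+o(1/\ell).$$

Since $\varepsilon$ is arbitrary, $R\le(1+o(1))/(2\ell)$. The choice $k=\lceil(\log N)^4\rceil$, $L=k^{1/3}$ satisfies (6.1) and gives $\ell\sim\log N$. With Lemma 6.1 and Theorem 5.2 we obtain the following.

**THEOREM 6.1.** For the cube with axial points, under (6.1),
$$R_L\sim c^2,\qquad(1-o(1))\frac{c^2}{2\log N}\le R\le(1+o(1))\frac{c^2}{2\log(N/k^5)} .$$
Consequently, as $N\to\infty$,
$$\sup_{X,f,T}\frac{R_L}{R}\sim2\log N .$$
The same holds if the supremum is restricted to first order models on convex polytopes with diagonal $T$, which lie within the setting of Li and Notz.

## 7. General remark.

The risk of a linear procedure depends only on the first two moments of the errors. Theorems 3.1, 4.1, 5.1 and 5.2 therefore remain true if the risk is also maximized over a class of centered, uncorrelated errors with the stated variances that contains the independent normal case. Fractional weights are needed in Theorem 2.1 and Lemma 5.1. The lower bounds hold in particular for exact plans. For example, an orthogonal array of strength two with $n$ runs is exactly minimax for the first order model among all sequential plans with $n$ runs. For general $X$ and $T$ we have bounded $R$ but have not found its exact value.
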